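\documentclass[aps,pre,preprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{A short proof that maximizing Barber's bipartite modularity is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bipartite modularity, due to Barber~[Phys. Rev. E \textbf{76}, 066102 (2007)], measures how well a bipartite network is divided into communities. Miyauchi and Sukegawa~[Optim. Lett. \textbf{9}, 897 (2015)] proved that the decision version of its maximization is NP-complete in the strong sense. Their proof describes the optimal divisions of a specially built network through seven lemmas. We give a short proof of the same theorem by a reduction from the multiway cut problem. The reduction only subdivides edges and adds leaves and isolated edges. Its correctness follows from two elementary estimates and requires no knowledge of optimal divisions.
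\end{abstract}

\maketitle

\section{Introduction} \label{sec: introduction}

A common way to understand a large network is to divide its vertices into communities, that is, groups which keep most of their edges inside~\cite{Fo10}. The best-known score for such a division is the \textit{modularity} of Newman and Girvan~\cite{NeGi04}. It compares the number of edges inside the communities with the number expected in a random network having the same degrees.

For bipartite networks, Barber~\cite{Ba07} replaced this random network with a bipartite one. Let $G=(V,E)$ be a simple unweighted network with $m\geq 1$ edges, each of which joins a red vertex to a blue vertex. The \textit{bipartite modularity} of a division (that is, a partition) $\mathcal{C}$ of $V$ is
\begin{equation} \label{eq: def}
Q_b(\mathcal{C})=\sum_{C\in\mathcal{C}}\left(\frac{m_C}{m}-\frac{R_CB_C}{m^2}\right).
\end{equation}
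Here $m_C$ counts the edges with both ends in $C$, while $R_C$ and $B_C$ are the total degrees of the red and of the blue vertices of $C$.

In 2008, Brandes \textit{et al.}~\cite{Br08} derived the NP-hardness of maximizing the standard modularity from 3-PARTITION. In 2011, Zhan \textit{et al.}~\cite{Zh11} proposed a transformation that would have carried this result over to $Q_b$, but Costa and Hansen~\cite{CoHa11} showed that it fails. The question was settled in 2013 by Miyauchi and Sukegawa~\cite{MiSu15}, whose proof is the only earlier one that we know. They adapt the reduction of Brandes \textit{et al.}, using bicliques, stars, and pairs of element vertices. Seven lemmas, each an exchange argument, determine the shape of an optimal division, and a sum of squares is then minimized over the divisions of that shape.

In this study, we prove the theorem of Miyauchi and Sukegawa without any exchange argument. We start from the problem of separating prescribed terminals by deleting few edges. If a network is padded with many isolated edges, the second term of Eq.~\eqref{eq: def} hardly notices vertices of small degree, and $Q_b$ essentially counts the edges inside communities. If every terminal is also given many leaves, that term still keeps the terminals apart.

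The ingredients have precedents. The closest is the work of Meeks and Skerman~\cite{MeSk20} on the parameterized complexity of the standard modularity. In a reduction from an equitable partition problem, they attach leaves to anchor vertices to keep them apart, and add isolated edges to tune $m$. Agarwal and Kempe~\cite{AgKe08} exploited the resemblance between modularity maximization and correlation clustering. In correlation clustering, where weights can be chosen freely, it is standard to encode cut problems by large negative weights between terminals~\cite{BaBlCh04,De06}. Our contribution is to combine these ideas so that rough bounds on the weights suffice.

\section{NP-completeness} \label{sec: np-completeness}

We consider the following decision problem.

\begin{problem}[BIMODULARITY]
The input is a bipartite network $G$ with red and blue vertices, and a rational number $K$. Decide whether $Q_b(\mathcal{C})\geq K$ for some division $\mathcal{C}$.
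\end{problem}

The reduction starts from a classical cut problem.

\begin{problem}[MULTIWAY CUT]
The input is an unweighted network $H$, a set $T$ of its vertices called terminals, and an integer $s\geq 0$. Decide whether one can delete at most $s$ edges so that no path joins two different terminals.
\end{problem}

MULTIWAY CUT is NP-complete, as shown by Dahlhaus \textit{et al.}~\cite{Da94}. This is the only outside fact needed for the theorem, and Sec.~\ref{sec: concluding_remarks} includes a short proof of it.

Fix an instance $(H,T,s)$. We may discard isolated vertices, and we may assume that $H$ has more than $s$ edges, since otherwise the answer is yes. We build a bipartite network $G$ as follows:
\begin{description}
\item[Step 1] Color the vertices of $H$ red, and subdivide every edge by one blue vertex. Call the result $H'$, let $h$ be its number of edges, and put
\begin{equation*}
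L=7h^2,\qquad m=7hL.
\end{equation*}
\item[Step 2] Attach new blue leaves to each terminal until its degree is $L$.
\item[Step 3] Add isolated edges, each with a red and a blue end, until there are $m$ edges in total.
\end{description}

The instance $(H',T,s)$ has the same answer as $(H,T,s)$, because deleting one or both halves of a subdivided edge separates the same terminals as deleting the original edge. Since $|T|\leq h$, there are at most $h+hL<m$ edges after Step~2, so Step~3 is possible. We will use that $s+1\leq h$ and $L^2=hm$.

To choose $K$, we write $Q_b$ as a sum over pairs. A \textit{pair} $(u,v)$ always consists of a red vertex $u$ and a blue vertex $v$. With $d_u$ and $d_v$ denoting their degrees in $G$, its \textit{weight} is
\begin{equation*}
w(u,v)=
\begin{cases}
m-d_ud_v & \text{if $u$ and $v$ are adjacent},\\
-d_ud_v & \text{otherwise}.
\end{cases}
\end{equation*}
Red degrees are at most $L$ and blue degrees are at most $2$. Hence every edge has a positive weight between $m-2L$ and $m$, and every other pair has a negative weight.

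Expanding $R_CB_C$ in Eq.~\eqref{eq: def} shows that $m^2Q_b(\mathcal{C})$ is the total weight of the pairs lying inside communities. Call a pair \textit{violated} if it has positive weight and is split between two communities, or has negative weight and lies inside one. Let $\cost(\mathcal{C})$ be the sum of $|w(u,v)|$ over the violated pairs, and let $W$ be the sum of all positive weights. Then $m^2Q_b(\mathcal{C})=W-\cost(\mathcal{C})$. We set $K=(W-sm-4hL)/m^2$, so that
\begin{equation} \label{eq: threshold}
Q_b(\mathcal{C})\geq K \quad\Longleftrightarrow\quad \cost(\mathcal{C})\leq sm+4hL.
\end{equation}

\begin{lem} \label{lem: yes}
If $(H',T,s)$ is a yes-instance, then some division of $G$ has cost at most $sm+4hL$.
\end{lem}

\begin{proof}
Let $F$ be a set of at most $s$ edges of $H'$ whose deletion separates the terminals, and take the connected components of $G-F$ as communities. Every violated positive pair belongs to $F$, so these pairs cost at most $sm$.

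Call a vertex \textit{ordinary} if it is a nonterminal vertex of $H'$. The other vertices of a community, if there are any, form a star: either one terminal with its new leaves, or one isolated edge. All pairs within a star are adjacent, so every violated negative pair contains an ordinary vertex.

At most $h+L\leq 2L$ edges of $G$ touch any community $C$, which gives $R_C,B_C\leq 2L$. Thus the violated negative pairs containing a given vertex $v$ cost at most $2Ld_v$. The degrees of the ordinary vertices sum to at most $2h$, so all violated negative pairs together cost at most $4hL$.
\end{proof}

\begin{lem} \label{lem: no}
If $(H',T,s)$ is a no-instance, then every division of $G$ has cost at least $sm+5hL$.
\end{lem}

\begin{proof}
Let $\mathcal{C}$ be any division. If at least $s+1$ edges of $H'$ run between different communities, then
\begin{equation*}
\cost(\mathcal{C})\geq (s+1)(m-2L)\geq sm+m-2hL=sm+5hL.
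\end{equation*}

Otherwise there are at most $s$ such edges, and deleting them cannot separate the terminals. Hence some community $C$ contains two terminals $t$ and $t'$. Let $v$ be any of the at least $L-h$ leaves attached to $t$ in Step~2. If $v\in C$, then $(t',v)$ is violated and costs $L$. If $v\notin C$, then $(t,v)$ is violated and costs $m-L\geq L$. Therefore
\begin{equation*}
\cost(\mathcal{C})\geq (L-h)L=hm-hL\geq (s+1)m-hL=sm+6hL. \qedhere
\end{equation*}
\end{proof}

The two estimates give the theorem of Ref.~\cite{MiSu15}.

\begin{thm} \label{thm: main}
BIMODULARITY is strongly NP-complete.
\end{thm}

\begin{proof}
A division is a certificate that can be checked in polynomial time, so the problem is in NP. By Eq.~\eqref{eq: threshold} and Lemmas~\ref{lem: yes} and~\ref{lem: no}, the instances $(G,K)$ and $(H,T,s)$ have the same answer. The network $G$ is simple and unweighted with $m=49h^3$ edges, and $K$ is a ratio of two integers of absolute value at most $m^2$. Hence the reduction runs in polynomial time even when all numbers are written in unary.
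\end{proof}

\section{Concluding remarks} \label{sec: concluding_remarks}

We have obtained the strong NP-completeness of BIMODULARITY from one upper bound and one lower bound on the cost of a division. We add two complements, neither of which is needed for Theorem~\ref{thm: main}.

First, the theorem remains true for connected planar networks. Unweighted MULTIWAY CUT is NP-complete on planar networks when the number of terminals is not fixed~\cite{Da94,Jo24}. To make a planar $H$ connected, discard the components without terminals, choose one terminal in each remaining component, join the chosen terminals by a path, and increase $s$ by the length of this path. All the new edges have to be deleted, so the answer is unchanged.

Now replace Step~3 by the following: choose one leaf $z$ from Step~2, and attach red leaves to $z$ until there are $m$ edges. The resulting network is connected and planar, and we define $W$ and $K$ as before. The new edges have weight $m-d_z>0$. The edge from $z$ to its terminal has weight $m-Ld_z<0$, because $d_z\geq m-h-hL\geq 5hL$. In Lemma~\ref{lem: yes}, let $z$ and its leaves form a community of their own. No violated pair contains any of them, so the bound stands. In Lemma~\ref{lem: no}, we can no longer use $z$ as a leaf. This lowers the last bound by at most $L$, which leaves it at least $sm+5hL$.

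Second, little is hidden in our use of Ref.~\cite{Da94}. With an unrestricted number of terminals, MULTIWAY CUT has an easy reduction from 3-SAT, which we record for completeness. Given a formula with $c$ clauses, add $2c+1$ copies of the clause $x\vee\bar{x}$ for every variable $x$, and let $p$ be the resulting number of clauses. Create separate vertices for all variables, literals, and clauses, and take the literals as terminals. Join each clause to its literals and to its variables, and ask whether the terminals can be separated while at least $2p$ edges are kept.

Given a satisfying assignment, group each variable with its true literal and each clause with one of its true literals. Deleting the edges between groups separates the terminals and keeps two edges at every clause.

Conversely, suppose that the terminals are separated and at least $2p$ edges are kept. A clause keeps at most one edge to a literal, so an original clause keeps at most four edges and an added clause at most two. If some variable were connected to neither of its literals, its added clauses would keep at most one edge each, and the total would be at most $2p+2c-(2c+1)<2p$. Hence every variable is connected to exactly one of its literals, which we declare true, and no two variables are connected. Each clause therefore keeps at most one edge to a literal and one to a variable, and it must keep both for the total to reach $2p$. That literal is connected to a variable, so it is true, and the formula is satisfied.

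Finally, the gap in $Q_b$ given by Lemmas~\ref{lem: yes} and~\ref{lem: no} is only $hL/m^2=1/(7m)$. Our argument therefore gives no constant-factor hardness of approximation, a direction suggested in Ref.~\cite{MiSu15}.

\end{document}
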